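# Ledger: a Coordinate Selection Solver with Optimal Feature Recruiting for Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active set solvers for $\ell_1$ regularized learning aim to pay only for the features that matter. The complexity bound of the Thunder solver, however, depends on how many features a run recruits, and it leaves that number uncontrolled. We determine its best possible value. For a solution with $s$ non-zero entries and condition number $\kappa$, a new rule recruits at most $\lfloor s(\kappa+1)^2/(4\kappa)\rfloor$ features, and no deterministic first-order method can guarantee fewer. We also separate the size of the data from the accuracy $\varepsilon$. On an $n\times p$ design, a batch version of the solver runs in time $\tilde O(np+n\kappa^2s^2)+O(ns\sqrt\kappa\log(1/\varepsilon))$. Neither result needs a dual margin or a lower bound on the non-zero coefficients.

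## 1 Introduction

Sparse models are commonly fitted with $\ell_1$ regularization, and the fitted vector often uses few of the available features. Let $X$ be an $n\times p$ design with rows $x_{j\bullet}$ and columns $x_i$. For a smooth convex loss $f$ and $\lambda\ge0$, the problem is

$$\min_\beta\ P(\beta)=F(\beta)+\lambda\|\beta\|_1,\qquad F(\beta)=\sum_{j=1}^n f(x_{j\bullet}\beta,y_j).\tag{1}$$

Fix a minimizer $\beta^*$ with support $S$ of size $s\ge1$, and write $E(\beta)=P(\beta)-P(\beta^*)$. Let $\gamma$ and $\bar L$ be strong convexity and smoothness constants of $F$ as a function of $\beta$; Section 2 allows restricted versions. Put

$$\kappa=\bar L/\gamma,\qquad K=\frac{(\kappa+1)^2}{4\kappa}\in[1,\kappa].$$

We summarize what is known about the cost of (1) before describing the new results.

### 1.1 Screening and Full Gradient Methods

Accelerated proximal gradient [2] solves (1) in time $O(np\sqrt\kappa\log(1/\varepsilon))$. Iterative sketching [3] and sparse updates [4] can lower this cost, but they still process all $p$ gradient entries for each constant-factor gain in accuracy. Dynamic screening [5] eventually discards the inactive features. The known identification times [6, 7] depend on the smallest dual slack of an inactive feature, which can be arbitrarily small even for an orthogonal design.

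### 1.2 Homotopy and Greedy Methods

Proximal homotopy [8] keeps its iterates sparse under restricted eigenvalue conditions, provided $\lambda$ exceeds a noise level. For $\lambda=0$, Zhang [9] shows that orthogonal matching pursuit (OMP) finds a sparse minimizer within $\lceil4\kappa s\ln(20\kappa)\rceil$ selections. Axiotis and Sviridenko [10] compete with any $s$-sparse vector using iterates of sparsity $(128\kappa+2)s$ and $O(\kappa\log(1/\varepsilon))$ full gradients. For that more general task, linear dependence on $\kappa$ is conditionally necessary [11].

### 1.3 Working Set Methods

Blitz [12] and Celer [13] solve sub-problems on selected features. For normalized least squares, Cheng and Wong [14] reach error $\varepsilon/\lambda^2$ with working sets of size $O(\varepsilon^{-1}s\log s\log(1/\varepsilon))$.

Our starting point is Thunder, by Ren, Zhao and Li [1]. Their Theorem 1 states the running time

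$$O\Big(u\kappa^2\Big(\eta\bar p\log\frac{\bar Q}{\varepsilon_D}+\eta\bar pH+|\bar{\mathcal A}|\log\frac{\varepsilon_D}{\varepsilon}\Big)\Big).\tag{2}$$

Here $u\ge n$ is the cost of an inner iteration, $\eta\ge1$ is the overhead of checking the remaining features, and $\bar{\mathcal A}\supseteq S$ is the set of tight dual constraints. The number $H$ of recruited features, the largest active set size $\bar p$, and the precisions $\bar Q,\varepsilon_D$ depend on the run. They are not bounded there in terms of $s$ and $\kappa$.

### 1.4 Contributions

We give a solver, Ledger, whose guarantees contain no run-dependent quantity.

- **The number of recruits.** With its single recruiting rule, Ledger achieves $\bar p=H\le\lfloor Ks\rfloor$ (Theorem 1). This is exactly optimal for deterministic methods, for every $s$ and $\kappa$. Randomization can gain at most a factor of two (Theorem 2).
- **The running time.** The term proportional to $np$ carries only logarithmic factors and is independent of $\varepsilon$. The coefficient of $\log(1/\varepsilon)$ falls from $u\kappa^2|\bar{\mathcal A}|$ to $ns\sqrt\kappa$. This is what accelerated gradient would pay if it were told $S$.

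To our knowledge, neither guarantee was known for (1).

Several ingredients are borrowed. Raising credits until one reaches a price is the primal-dual idea of Bar-Yehuda and Even [15]. The closest argument in sparse optimization is in [10], where regularization weights are lowered and the total decrease is charged to the target support. Lemma 2 is a composite form of Kantorovich's angle inequality. Charging slow iterations to coefficient magnitudes is familiar from CoSaMP [16]. Our pooled features are a CountSketch [17], combined with safe screening [5]. Checking the remaining features periodically during an unfinished sub-problem follows [1].

## 2 Methodology

Write $\mathbb R^U$ for the vectors supported on $U$. Call $U\supseteq S$ *regular* if the restriction of $F$ to $\mathbb R^U$ is $\gamma$-strongly convex with $\bar L$-Lipschitz gradient.

**Condition $\mathrm C(r)$.** *Every $U\supseteq S$ with $|U|\le r$ is regular.*

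This can hold when $p\gg n$. Let $L_0\ge\bar L$ be a Lipschitz constant of $\nabla F$ on all of $\mathbb R^p$, and let $\kappa_0=L_0/\gamma$. The global setting behind (2) is $\mathrm C(p)$, where we may take $\kappa_0=\kappa$.

The solver is given these constants and an integer $k$ with $s\le k\le p$; Remark 2 treats unknown $s$. Arithmetic operations and evaluations of $f,f'$ have unit cost.

The solver keeps an active set $\mathcal A$, its complement $\mathcal R$, and an iterate $\beta\in\mathbb R^{\mathcal A}$. Let $v=v(\beta)$ be the subgradient of $P$ of least norm. For $i\in\mathcal R$, the number $|v_i|=(|\nabla_iF(\beta)|-\lambda)_+$ measures the violation of the $i$-th dual constraint.

If $\mathcal A\cup S\cup\{i\}$ is regular for every $i$, then

$$\frac\gamma2\|\beta-\beta^*\|^2\le E(\beta)\le\frac{\|v_{\mathcal A\cup S}\|^2}{2\gamma},\qquad \|v_{\mathcal R}\|_\infty^2\le2\bar LE(\beta).\tag{3}$$

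The first two inequalities follow from strong convexity on $\mathbb R^{\mathcal A\cup S}$. The third holds because the step $-v_i/\bar L$ in coordinate $i\in\mathcal R$ lowers $P$ by at least $v_i^2/(2\bar L)$. Lemmas 1, 3 and 4 assume this regularity. Lemma 5, which relies only on Lemma 2, shows that it holds throughout the run.

With $g^*=\nabla F(\beta^*)$, optimality gives $\|g^*\|_\infty\le\lambda$ and

$$E(\beta)=\big[F(\beta)-F(\beta^*)-\langle g^*,\beta-\beta^*\rangle\big]+\sum_i\big(\lambda|\beta_i|+g_i^*\beta_i\big).\tag{4}$$

Each summand is non-negative, and it vanishes when $\beta_i\in\{0,\beta_i^*\}$.

### 2.1 Solving the Sub-problem on a Core

An *epoch on $U$* consists of $\lceil4\sqrt\kappa\rceil$ FISTA iterations on $\mathbb R^U$ and then one proximal gradient step, all with step size $1/\bar L$. Most epochs are run on a small core of the active set.

> **Algorithm 1: Cycle**
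>
> 1. Let $C\subseteq\mathcal A$ index the $\min\{k,|\mathcal A|\}$ largest entries of $\beta$ in magnitude.
> 2. Starting from $\beta_C$, run $\lceil\kappa\rceil+2$ epochs on $C$. Replace $\beta$ by the result if this lowers $P$.
> 3. Run one epoch on $\mathcal A$.

A cycle does nothing when $\mathcal A=\emptyset$. Write $E_U$ for the minimum of $E$ on $\mathbb R^U$.

**Lemma 1** *Suppose a cycle takes $\beta$ to $\beta^+$, with errors $e$ and $e^+$. Let $\mu$ be the largest $|\beta_i^*|$ satisfying $\gamma|\beta_i^*|^2\le8e$, or $0$ if there is none. Then*

$$e^+-E_{\mathcal A}\le\frac{e-E_{\mathcal A}}4,\qquad \|v_{\mathcal A}(\beta^+)\|^2\le\frac{\bar L}2(e-E_{\mathcal A}),\qquad e^+\le\max\{\bar Ls\mu^2,\,2^{-\kappa}e\}.$$

**Proof**: After $t$ iterations, FISTA has error at most $2\bar Ld^2/(t+1)^2$, where $d$ is the initial distance to the minimizer [2, Theorem 4.4]. If an epoch on $U$ starts with sub-problem error $G$, then $d^2\le2G/\gamma$. Its FISTA iterations therefore reach error at most $G/4$.

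The last step $x\to x^+$ lowers $P$ by at least $\frac{\bar L}2\|x^+-x\|^2$. On $\mathbb R^U$, the vector $\nabla_UF(x^+)-\nabla_UF(x)-\bar L(x^+-x)$ is a subgradient at $x^+$. Its norm is at most $\bar L\|x^+-x\|$, since gradient steps are non-expansive. Hence $\|v_U(x^+)\|^2\le\bar LG/2$. Step 2 never raises $P$, so the first two claims follow.

For the third, let $r=\sqrt{2e/\gamma}\ge\|\beta-\beta^*\|$. Only indices in $S$ can have $|\beta_i|>r$, so all such indices lie in $C$. They include every $i$ with $|\beta_i^*|>2r$. By (4),

$$E_C\le E(\beta^*_C)\le\bar Ls\mu^2/2.$$

Since $\beta_C$ is a best $k$-term approximation of $\beta$, we have $\|\beta_C-\beta^*\|\le2r$. Zeroing entries cannot increase the sum in (4), so $E(\beta_C)\le2\bar Lr^2+e\le5\kappa e$. Thus

$$e^+\le\tfrac12\bar Ls\mu^2+5\kappa\,4^{-\kappa-2}e\le\tfrac12\bar Ls\mu^2+\tfrac12\,2^{-\kappa}e.\qquad\square$$

### 2.2 Feature Recruiting with Credits

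The most violated constraint need not belong to $S$. However, $S$ always carries a definite share of the squared violations at a solved sub-problem.

**Lemma 2** *Let $W=\mathcal A\cup S$, and let $U\supseteq W$ be regular. Every $\beta\in\mathbb R^{\mathcal A}$ satisfies $\|v_{U\setminus W}\|^2\le(K-1)\|v_W\|^2$.*

**Proof**: Put $d=\beta-\beta^*\in\mathbb R^W$ and $h=(\nabla F(\beta)-g^*)_U$. If $d=0$, then $v=0$. Otherwise let $a=\langle h,d\rangle/\|d\|$, so that $a\le\|h_W\|$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle v-\nabla F(\beta)+g^*,d\rangle\ge0$. Hence also $a\le\|v_W\|$.

The standard inequality for smooth strongly convex functions [18, Theorem 2.1.12] gives

$$\langle h,d\rangle\ge\frac{\gamma\bar L\|d\|^2+\|h\|^2}{\gamma+\bar L}\ge\frac{\|h\|\,\|d\|}{\sqrt K}.$$

So $a\ge0$ and $\|h\|^2\le Ka^2$. For $i\in U\setminus W$ we have $|v_i|\le|h_i|$, because $|g_i^*|\le\lambda$. Therefore

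$$\|v_{U\setminus W}\|^2\le\|h\|^2-\|h_W\|^2\le(K-1)a^2\le(K-1)\|v_W\|^2.\qquad\square$$

We therefore pay each remaining feature a credit $c_i$ in proportion to its squared violation, and recruit it when its credit reaches one. Features in $S$ stop earning once they are recruited, and Lemma 2 then limits what the others can earn.

Small violations are ignored. For a threshold $\tau$, let $v^\tau$ keep the entries $v_i$ with $i\in\mathcal R$ and $|v_i|>\tau$, and set all others to zero.

> **Algorithm 2: Feature Recruiting** (one *round*, with $w=v^\tau$)
>
> *Single rule.* Let $\alpha=\min_{i:w_i\ne0}(1-c_i)/w_i^2$. Add $\alpha w_i^2$ to every $c_i$. Move one index attaining the minimum to $\mathcal A$.
>
> *Batch rule.* Let $T$ index the $\lceil4Kk\rceil$ largest non-zero $|w_i|$, or all of them if there are fewer. Add $2Kw_i^2/\|w_T\|^2$ to $c_i$ for $i\in T$. Move every index with $c_i\ge1$ to $\mathcal A$.

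For the single rule, fix $\zeta\in(0,1)$ and set $\Gamma^2=6K^2k^3/\zeta$. For the batch rule, set $\zeta=1/2$ and $\Gamma^2=8Kk$. In both cases let $\Lambda=\log(2p\kappa_0/\zeta)$, so that $\log\Gamma=O(\Lambda)$.

Let $\|w\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $w$ in magnitude. Say that $\tau$ is *cleared* if

$$\|v_{\mathcal A}\|\le\tau\quad\text{and}\quad\|v^\tau\|_{(k)}<\Gamma\tau.$$

> **Algorithm 3: Ledger**
>
> Start with $\beta=0$, $\mathcal A=\emptyset$, $c=0$ and $\tau=\tau_0=\|v(0)\|_\infty$. Repeat:
>
> 1. Run $q$ cycles. (The period $q$ is set in Appendix-B.)
> 2. *Scan.* While $\tau$ is cleared: return $\beta$ if $\Gamma^2\tau^2\le\gamma\varepsilon$, and otherwise halve $\tau$.
> 3. If $\|v_{\mathcal A}\|\le\tau$, perform one recruiting round.

**Lemma 3** *The output has error at most $\varepsilon$, and between cycles we always have*

$$E(\beta)\le4\Gamma^2\tau^2/\gamma.\tag{5}$$

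**Proof**: If $\tau$ is cleared, (3) gives $2\gamma E\le\tau^2+\Gamma^2\tau^2+k\tau^2\le2\Gamma^2\tau^2$. The initial threshold is cleared, only cleared thresholds are halved, and cycles do not increase $E$. $\square$

### 2.3 Faster Scans with Pooled Features

A *direct* scan computes $\nabla F$ in time $O(np)$. A *pooled* scan tests random signed sums of features, and examines a feature individually only when its pools are large.

A feature whose optimal dual slack is far below $\tau$ disturbs its pools very little. A feature whose slack is far above $\tau$ can be screened out permanently. Each slack is therefore costly at only logarithmically many thresholds, however small it is. Appendix-A gives the construction and proves the following.

**Lemma 4** *Suppose the run with direct scans makes $Q\le e^{O(\Lambda)}$ scans. With probability at least $1-1/(2p)$, pooled scans reproduce that run exactly. Apart from $O(k)$ operations per halving of $\tau$, their total cost is then*

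$$O\big(np\Lambda^2+Q\,(n\kappa_0\Gamma^2\Lambda+p\Lambda^2)\big).$$

## 3 Convergence Analysis

Features never leave $\mathcal A$, so $\bar p=H$. Let $N$ be the number of rounds, and put $m=\lfloor Ks+\zeta\rfloor$.

### 3.1 Complexity of Feature Recruiting

**Lemma 5** *(a) Under $\mathrm C(m+1)$, the single rule keeps $|\mathcal A\cup S|\le m$. (b) Under $\mathrm C(10Kk)$, the batch rule has $N<2s$ and $H\le4Ks$.*

**Proof**: In every round, $\|v_{\mathcal A}\|\le\tau$ and $\|w\|_{(k)}\ge\Gamma\tau$. The first inequality gives $\|v_{\mathcal A\cup S}\|^2\le\|w_S\|^2+2k\tau^2$. By Lemma 2, every regular $U\supseteq\mathcal A\cup S$ satisfies

$$\|w_{U\setminus S}\|^2\le(K-1)\big(\|w_S\|^2+2k\tau^2\big).\tag{6}$$

(a) Credits never exceed one, and a recruited feature has credit exactly one. Also $\alpha\|w\|_\infty^2\le1$ and $\|w\|_\infty^2\ge\Gamma^2\tau^2/k$, so $\alpha\tau^2\le k/\Gamma^2$.

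Suppose $|\mathcal A\cup S|$ reaches $m+1$, and let $U$ be this set at the first such moment. It is regular and contains all earlier active sets. So (6) holds with this same $U$ in every round so far, and there have been at most $m+1\le3Kk$ rounds.

Multiply each instance of (6) by its $\alpha$ and add. The left sides add up to the total credit of $U\setminus S$. Hence

$$m+1-s\le(K-1)\Big(s+3Kk\cdot\frac{2k^2}{\Gamma^2}\Big)\le(K-1)s+\zeta.$$

This says $m+1\le Ks+\zeta$, which contradicts the definition of $m$.

(b) A round distributes credit $2K$ in total. Thus $|\mathcal A|\le4Ks$ during the first $2s$ rounds. In any of them, $U=\mathcal A\cup S\cup T$ has at most $10Kk$ elements and is regular.

Let $V=\|w_T\|^2\ge\Gamma^2\tau^2$. The choice of $T$ gives $\|w_{S\setminus T}\|^2\le V/(4K)$, and the choice of $\Gamma$ gives $2k\tau^2\le V/(4K)$. By (6),

$$V\le K\|w_{T\cap S}\|^2+V/2.$$

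So the features of $S\cap\mathcal R$ together receive credit at least one in this round.

At most $s$ rounds recruit a member of $S$. Over all the other rounds, each member of $S$ receives less than one in total, so there are fewer than $s$ such rounds. Hence round $2s$ never occurs, and $H\le2KN\le4Ks$. $\square$

### 3.2 Complexity of the Ledger Algorithm

**Theorem 1** *Let $s\le k\le p$ and $0<\varepsilon<E_0=E(0)$. Choose a rule and assume its condition in the table.*

| Rule | Condition | $\bar p=H$ at most | $N$ at most | $\Psi$ |
|---|---|---|---|---|
| single | $\mathrm C(m+1)$ | $m=\lfloor Ks+\zeta\rfloor$ | $m$ | $\kappa_0\kappa^3k^4/\zeta$ |
| batch | $\mathrm C(10Kk)$ | $4Ks$ | $2s$ | $\kappa_0\kappa k^2$ |

*With probability at least $1-1/(2p)$, Ledger obeys these bounds and returns $\beta$ with $E(\beta)\le\varepsilon$ in time*

$$O\Big(np\Lambda^2+n\Psi\Lambda+nk\sqrt\kappa\log\frac{E_0}{\varepsilon}\Big).\tag{7}$$

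*With direct scans, the table and the accuracy hold deterministically, and the time is*

$$O\Big(np(N+1)+nk\kappa^{3/2}(N+s)\Lambda+nk\sqrt\kappa\log\frac{E_0}{\varepsilon}\Big).\tag{8}$$

The proof is in Appendix-B.

**Remark 1** We always have $m\le\lceil Ks\rceil$. Choosing $\zeta<\min_{1\le j\le k}(\lfloor Kj\rfloor+1-Kj)$ gives $m=\lfloor Ks\rfloor$. In the setting of (2), the batch rule with $k=O(s)$ takes time

$$O\big(np\Lambda^2+n\kappa^2s^2\Lambda+ns\sqrt\kappa\log(E_0/\varepsilon)\big).$$

Up to logarithms, the first term is the input size. The second matches the middle term of (2) in its most favourable case, $\bar p=H=s$ and $\eta=1$.

**Remark 2** If $s$ is unknown, run the batch rule afresh for $k=1,2,4,\dots$ (capped at $p$) with accuracy $\varepsilon/p$. Abandon a run that exceeds its round or time bound for $s=k$, using $k\tau_0^2/(2\gamma)$ for $E_0$. Accept an output only if a direct scan shows $\|v\|^2\le2\gamma\varepsilon$.

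Under $\mathrm C(20Ks)$, this test is safe by (3). A successful run with $k\ge s$ passes it, since its output has $\|v\|^2\le(p+1)\Gamma^2\tau^2$. The runs up to the first $k\ge s$ recruit at most $16Ks$ features in total. In (7), only the first term grows by more than a constant, by a factor $O(\log 2s)$.

## 4 Optimality of Feature Recruiting

A *first-order method* knows $\lambda,\gamma,\bar L,s,p$, and may query $F$ and the whole gradient $\nabla F$ at any points. Its computation is unrestricted. It *recruits* a feature if that coordinate is non-zero in a query or in the output. Ledger with direct scans is such a method.

**Theorem 2** *Let $0<\gamma\le\bar L$, $\lambda\ge0$, $s\ge1$ and $p\ge Ks$. Consider least squares instances that satisfy $\mathrm C(p)$ and have an $s$-sparse minimizer, and first-order methods that always reach error below $\gamma/2$.*

*(a) Every deterministic method recruits at least $\lfloor Ks\rfloor$ features on some instance. For $s\ge3$, this holds even if all columns have the same known norm.*

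*(b) Every randomized method recruits more than $Ks/2$ features in expectation on some instance.*

**Proof**: Our instances have $\beta^*=\mathbf 1_S$. Error below $\gamma/2$ implies $\|\beta-\beta^*\|<1$, so all of $S$ must be recruited. Let $M=\lfloor Ks\rfloor$. If $M=s$, an orthogonal design proves (a), so assume $M>s$.

*The instances.* For $S\subset[M]$ of size $s$, define the $M\times M$ matrices

$$G_S=I+\frac{\mathbf 1\mathbf 1^\top}M-Z_S,\qquad Z_S=\begin{cases}\mathbf 1_S\mathbf 1_S^\top/s,&s\le2,\\ \big(\mathbf 1_S\mathbf 1_S^\top-\operatorname{diag}(\mathbf 1_S)\big)/(s-1),&s\ge3.\end{cases}$$

Then $G_S\mathbf 1_S=(s/M)\mathbf 1$. The plane spanned by $\mathbf 1_S$ and $\mathbf 1$ is invariant, and on it $G_S$ has trace $2$ and determinant $s/M$. Its eigenvalues there are $1\pm\delta$, where

$$\delta=\sqrt{1-s/M}\le\sqrt{1-1/K}=\frac{\bar L-\gamma}{\bar L+\gamma}.$$

The other eigenvalues are $1$ or, for $s\ge3$, $1+1/(s-1)$. In the latter case $1/(s-1)\le1/\sqrt{s+1}\le\delta$.

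Pad $G_S$ to size $p$ with diagonal entries $1+1/M\le1+\delta$. For $s\ge3$ the whole diagonal is then constant. With $a=(\bar L+\gamma)/2$, choose a square $X$ and a vector $\mathbf y$ such that

$$X^\top X=aG_S,\qquad X^\top\mathbf y=(as/M+\lambda)\mathbf 1_{[M]}.$$

The function $F_S=\frac12\|X\beta-\mathbf y\|^2$ satisfies $\mathrm C(p)$. Since $\nabla F_S(\mathbf 1_S)=-\lambda\mathbf 1_{[M]}$, the minimizer of (1) is $\mathbf 1_S$. By symmetry, $\|\mathbf y\|$ does not depend on $S$.

Let $F_\circ$ be the quadratic obtained from $F_S$ by dropping $Z_S$ from the Hessian. It does not depend on $S$, and it has the same value and gradient as $F_S$ wherever $\beta_S=0$.

(a) Run the method on $F_\circ$. Let $D$ consist of the first $M-s$ features of $[M]$ that it recruits, with ties broken arbitrarily and with arbitrary additions if there are too few. Take $S=[M]\setminus D$.

On $F_S$, the method chooses the same points up to and including the first one that involves $S$. Such a point exists, because $S$ must be recruited. By then all of $D$ has been recruited. So the method recruits all $M$ features.

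(b) If $K<2$, the bound $H\ge s$ suffices. Otherwise take the direct sum of $s$ instances, each with sparsity $1$ and size $\lfloor K\rfloor$, and pad it as above. Choose the true feature of each block independently and uniformly.

Fix the method's random choices and all blocks but one. The answers do not depend on this block's true feature until it is recruited. The block's features are thus tried in a fixed order, and on average at least $(\lfloor K\rfloor+1)/2>K/2$ are recruited. Sum over the blocks. $\square$

**Remark 3** Part (a) does not rely on degeneracy. If $\lambda>0$ and $s<M<Ks$, multiply $Z_S$ by $1+\xi$ and subtract $a\xi\mathbf 1_{[M]}$ from $X^\top\mathbf y$. For small $\xi>0$ the proof still applies, and now $\bar{\mathcal A}=S$.

## 5 Discussion

The constant $K$ also recovers two sharp thresholds of compressed sensing. Take least squares with $\lambda=0$ and $\mathbf y=X\beta^*$, and let $\delta$ be the restricted isometry constant of order $M>s$. Then $K=1/(1-\delta^2)$. Whenever $\delta<\sqrt{1-s/M}$, the single rule with small $\zeta$ recovers $\beta^*$ to any accuracy with fewer than $M$ recruits. For $M=s+1$, this is Mo's sharp condition for OMP [19]. For $M\ge4s/3$, it is Cai and Zhang's sharp condition for basis pursuit [20].

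The results have limits:

- We do not claim that the term $n\Psi\Lambda$ is optimal. When $\kappa s$ or $\kappa_0$ is large and the accuracy is modest, full gradient methods can be faster.
- The bounds of [4, 9] can use single-coordinate smoothness constants, which may be smaller than $\bar L$ on correlated designs.
- Theorem 2 concerns first-order access. It does not cover methods that analyze the unrecruited columns in other ways.
- The analysis is in exact arithmetic, and we report no experiments.

## 6 Conclusions

The worst-case number of features that a deterministic first-order solver must recruit for (1) is exactly $\lfloor s(\kappa+1)^2/(4\kappa)\rfloor$, provided $p$ is at least that large. Accumulating squared violations attains it. With pooled scans and a small core, the full feature set costs nearly linear time once, and further accuracy is paid for only on $O(s)$ features. The exact randomized constant and the best accuracy-independent term remain open.

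## Appendix-A. Pooled Scans and Proof of Lemma 4

**Signed constraints.** For each of the $2p$ indices $j=(i,\pm)$, let

$$z_j(\beta)=\pm\nabla_iF(\beta)-\lambda=a_j^\top r(\beta),\qquad a_j=(\pm x_i,-\lambda),\quad r(\beta)=(\mathbf f'(X\beta),1),$$

where $\mathbf f'$ is the vector of loss derivatives. The values $z_j>t$ determine $v^t$, and $z^*=z(\beta^*)\le0$.

By convexity and global smoothness, the bracket in (4) is at least $\|\nabla F(\beta)-g^*\|^2/(2L_0)$ [18, Theorem 2.1.5]. Together with (5), this gives

$$\|z(\beta)-z^*\|\le B\tau,\qquad B=4\Gamma\sqrt{\kappa_0}.\tag{9}$$

If $z_j(\beta)<-2B\tau$, then $z_j^*<-B\tau$. Since $\tau$ never increases, $z_j<0$ at every later scan, so $j$ can be deleted. Call the undeleted indices *live*.

**Pools.** Use the widths $b=1,2,4,\dots$, up to the first that is at least $p$. For each width, make $\ell$ independent repetitions, where $\ell$ is a multiple of four.

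In each repetition, every index independently receives a uniform sign and a uniform pool among $16b$ pools. Each pool stores the signed sum of its live vectors $a_j$. Building the pools and making all later deletions costs $O(np\ell\Lambda)$.

**Probes.** Fix the live set and a vector $r$, and let $\xi_j=a_j^\top r$ for live $j$. A *probe of width $b$* proceeds as follows.

1. Multiply all pools of width $b$ by $r$.
2. Let $u_j$ be the $(\ell/4)$-th largest absolute value among the $\ell$ pools containing $j$.
3. Evaluate $\xi_j$ exactly for the $2b$ indices with the largest $u_j$.
4. Report the largest remaining value $\bar u$ of $u_j$, or $0$ if none remains.

The cost is $O(\ell(nb+p))$. The largest width evaluates everything, and we use it whenever a larger one is requested.

Let $\sigma$ be $b^{-1/2}$ times the norm of $\xi$ after its $b$ largest magnitudes are removed. In one repetition, the pool of $j$ equals $\pm\xi_j$ plus independent symmetric noise. Its magnitude is therefore at least $|\xi_j|$ with probability at least $1/2$.

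The noise exceeds $\sigma$ in magnitude with probability at most $1/8$. Indeed, a collision with one of the $b$ removed indices has probability at most $1/16$, and the other indices contribute variance at most $\sigma^2/16$. By Hoeffding's inequality, except with probability $4pe^{-\ell/32}$,

$$|\xi_j|\le u_j\le|\xi_j|+\sigma\quad\text{for all live }j.\tag{10}$$

Assume (10). Every unevaluated index has $|\xi_j|\le\bar u$. At most $2b$ entries of $\xi$ exceed $\sigma$ in magnitude, so $\bar u\le2\sigma$.

Define $\omega(\xi,t)=\sum_{j\text{ live}}\min\{1,\xi_j^2/t^2\}$. If $b\ge4\omega(\xi,t)$, the removed entries include all those of magnitude at least $t$, so $\sigma^2\le t^2\omega(\xi,t)/b\le t^2/4$. Hence

$$b\ge4\omega(\xi,t)\quad\Longrightarrow\quad\bar u\le t.\tag{11}$$

**The scan.** Keep a reference point $\beta^0$, the iterate at which $\tau$ last changed, and the list $\mathcal L=\{j:z_j(\beta^0)>\tau/2\}$. Initially $\beta^0=0$, and one direct pass gives $\mathcal L$. By (9) and $z^*\le0$, we have $|\mathcal L|\le4B^2$.

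A scan first computes $r(\beta)$ and $v_{\mathcal A}$, in time $O(n(|\mathcal A|+1))=O(nB^2)$. It then has two steps.

*Quick step.* Probe $r(\beta)-r(\beta^0)$ with the smallest width $b\ge64B^2$. Here $\|\xi\|\le2B\tau$ by (9), so (11) gives $\bar u\le\tau/2$. Every $j$ with $z_j(\beta)>\tau$ is therefore in $\mathcal L$ or among the evaluated indices. Computing $z_j(\beta)$ for these indices yields $v^\tau$, at total cost $O(\ell(nB^2+p))$. If $\tau$ is not cleared, the scan is over.

*Refresh.* Otherwise probe $r(\beta)$ with $b=1,2,4,\dots$. Each probe determines $v^t$ for all $t\ge\bar u$. After each probe, continue the while loop of Algorithm 3 for as long as the threshold is at least $2\bar u$.

Let $\tau'$ be the threshold at which the loop ends. By (11), probing stops at the latest when $b\ge4\omega(z(\beta),\tau'/2)$. All live values with $|z_j|>\tau'/2$ are then known. Reset $\beta^0$ and $\mathcal L$, and delete exactly the live indices with $z_j<-2B\tau'$.

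**Cost of the refreshes.** By (9) at the threshold $\tau'$,

$$\omega(z(\beta),\tau'/2)\le8B^2+8\,\omega(z^*,\tau').$$

The widths double, so one refresh costs

$$O\big(\ell(nB^2+p\Lambda)+n\ell\,\omega(z^*,\tau')\big).$$

We bound the sum of $\omega(z^*,\tau')$ over all refreshes one index at a time. The value $\tau'$ at least halves from one refresh to the next, except possibly at the last. For a fixed $j$:

- Refreshes with $\tau'\ge|z_j^*|$ contribute a geometric sum, which is $O(1)$.
- There are $O(\log B)$ refreshes with $|z_j^*|/(3B)\le\tau'<|z_j^*|$, and each contributes at most one.
- At the first refresh with $\tau'<|z_j^*|/(3B)$, inequality (9) gives $z_j<-2B\tau'$. The index is deleted and contributes nothing afterwards.

The total is $O(p\log B)=O(p\Lambda)$. All $Q$ scans therefore cost $O(np\ell\Lambda+Q\ell(nB^2+p\Lambda))$.

**Failure probability.** Consider the deterministic run with direct scans, with reference points and deletions defined as above. It fixes at most $2Q$ probed vectors and their live sets, independently of the pools.

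Take $\ell$ to be a sufficiently large constant times $\Lambda$. By a union bound, (10) holds for all these vectors and all widths with probability at least $1-1/(2p)$. On that event, induction on the scans shows that the pooled run equals the deterministic one. Substituting $\ell=O(\Lambda)$ and $B^2=16\kappa_0\Gamma^2$ proves the lemma. $\square$

## Appendix-B. Proof of Theorem 1

Lemma 5 gives the table and the regularity needed for (3). Lemma 3 gives the accuracy. Since $|\mathcal A|=O(\kappa k)$, one cycle costs $O(t_c)$, where $t_c=nk\kappa^{3/2}$.

Let $\varepsilon'=\varepsilon/(8\kappa\Gamma^2)$. Assign each cycle, with initial error $e$ and final error $e^+$, to the first class below that applies.

**Final cycles: $e\le\varepsilon'$.** Since $\tau_0$ is cleared and $\varepsilon<E_0$, we have $\Gamma^2\tau_0^2>\gamma\varepsilon$. A threshold is halved only when $\Gamma^2\tau^2>\gamma\varepsilon$. So every threshold used satisfies

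$$\tau^2>\frac{\gamma\varepsilon}{4\Gamma^2}=2\bar L\varepsilon'.$$

After a final cycle, Lemma 1 and (3) bound both $\|v_{\mathcal A}\|^2$ and $\|v_{\mathcal R}\|_\infty^2$ by $2\bar L\varepsilon'$. Every such threshold is then cleared, and the next scan returns. There are at most $q$ final cycles.

**Stalled cycles: $e<3E_{\mathcal A}$.** The rounds divide the run into at most $N+1$ phases, each with a fixed $\mathcal A$. After the $j$-th stalled cycle of a phase, Lemma 1 and (5) give

$$\|v_{\mathcal A}\|^2\le4^{1-j}\bar LE_{\mathcal A}\le4^{2-j}\kappa\Gamma^2\tau^2.$$

This also holds for the threshold left by a scan at that point, because (5) does. Once $j\ge2+\log_4(\kappa\Gamma^2)$, the next scan returns or is followed by a round. So there are $O((N+1)(q+\Lambda))$ stalled cycles.

**Fast cycles: $e^+\le2^{-\kappa}e$.** The error never increases, so there are at most $1+\kappa^{-1}\log_2(E_0/\varepsilon')$ of these.

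**Slow cycles: all others.** Here $e\ge3E_{\mathcal A}$, so Lemma 1 gives $e^+\le e/2$. The cycle is not fast, so the lemma also gives $e^+\le\bar Ls|\beta_i^*|^2$ for some $i\in S$ with $\gamma|\beta_i^*|^2\le8e$. Charge the cycle to this $i$.

Every cycle charged to $i$, except possibly the first, starts with

$$\gamma|\beta_i^*|^2/8\le e\le\bar Ls|\beta_i^*|^2,$$

and each one halves the error. There are therefore at most $s(2+\log_2(8\kappa s))$ slow cycles.

**Total time.** The number of cycles is

$$O\big((N+1)q+(N+s)\Lambda+\kappa^{-1}\log(E_0/\varepsilon)\big).\tag{12}$$

By (3),

$$\frac{\tau_0^2}{2\bar L}\le E_0\le\frac{k\tau_0^2}{2\gamma}.\tag{13}$$

Hence $\tau$ is halved $O(\Lambda+\log(E_0/\varepsilon))$ times. Each halving costs $O(k)$ once the $k$ largest known violations have been selected, and this cost is absorbed below.

Suppose each scan costs $O(t_s)$, apart from a one-time charge. Set $q=\lceil t_s/t_c\rceil$. There is one scan per $q$ cycles, so the time apart from that charge is $t_c$ times (12), namely

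$$O\big((N+1)t_s+nk\kappa^{3/2}(N+s)\Lambda+nk\sqrt\kappa\log(E_0/\varepsilon)\big).\tag{14}$$

Direct scans have $t_s=np$, which proves (8).

For (7), note that the middle term of (14) is $O(n\Psi\Lambda)$ under either rule. The solver distinguishes two cases at the start.

If $\log(\tau_0^2/(2\bar L\varepsilon))>p\kappa$, it uses direct scans. By (13), $np(N+1)=O(np\kappa k)$ is then absorbed by the last term of (14).

Otherwise (13) gives $\log(E_0/\varepsilon)=O(p\kappa)$, and (12) bounds the number of scans by $e^{O(\Lambda)}$. The solver uses pooled scans. By Lemma 4, the one-time charge is $O(np\Lambda^2)$, and we may take

$$t_s=n\kappa_0\Gamma^2\Lambda+p\Lambda^2.$$

Under either rule, $(N+1)\kappa_0\Gamma^2=O(\Psi)$. Strong convexity makes the columns indexed by $\mathcal A\cup S$ linearly independent. Thus $N=H\le n$ for the single rule, and $N<2s\le2n$ for the batch rule. It follows that

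$$(N+1)t_s=O(n\Psi\Lambda+np\Lambda^2),$$

and (14) gives (7). $\square$
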